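# ON THE INVERSE PROBLEM OF SENSITIVITY ANALYSIS IN VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the possible derivatives of the efficient frontier map of a finite-dimensional, not necessarily convex, vector optimization problem with a solid ordering cone, under the qualification conditions of Lee and Huy. For smooth objectives, any two nested closed cones between their inner and outer approximations occur as the graphs of the adjacent and contingent derivatives. For real-analytic data and a semialgebraic ordering cone there is a further restriction: the proto-derivatives of the frontier map and the feasible value map exist and are *semialgebraic*. Every pair of derivatives allowed by these restrictions comes from a polynomial problem. Without the radial condition on decisions, transcendental derivatives occur.

*Mathematics Subject Classification*: 90C29, 90C31, 32B20.

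*Key words and phrases*: Vector optimization, Efficient frontier map, Efficient solution map, Proto-derivative, Semialgebraic set.

## 1. Introduction

Graphical derivatives of the efficient frontier map $E$ of a parametric vector optimization problem are usually studied by comparison with those of the feasible value map $\Lambda$. Tanino [13] and Shi [12] gave conditions under which the minimal points of the contingent derivative of $\Lambda$ belong to that of $E$; see also [6]. Lee and Huy [8] used the proto-derivative of Rockafellar [11]. Under the conditions (Q1)–(Q4) recalled below, they obtained
$$\operatorname{Min}\Lambda'(\zeta)\subset E'(\zeta)\subset \operatorname{WMin}\Lambda'(\zeta).\tag{1.1}$$
The left inclusion is an equality under further hypotheses, such as convexity with normal efficiency [8, Theorem 3.2] or uniform Henig efficiency [10]; see [1] for recent second-order results. We know of no earlier description of what can happen between the two sides of (1.1).

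Our purpose is to give such a description for problems which need not be convex.

- For $C^\infty$ objectives, (1.1) cannot be improved, apart from closing the graph of the left side. Every nested pair of closed cones between the two sides is the pair of adjacent and contingent derivatives of $E$, after a perturbation of the linearized problem whose Taylor series is zero (Theorem 3.1). We also find all possible derivatives of the solution map (Theorem 3.2).
- For analytic data and a semialgebraic ordering cone, $\Lambda'$ and $E'$ are semialgebraic, although the frontier itself need not even be semianalytic. This is the only additional restriction, and polynomial problems produce all the possibilities (Theorems 4.1 and 4.2).
- Algebraicity depends on the radial condition (Q2). Without it, every closed subanalytic cone between the two sides occurs for a given semialgebraic $\Lambda'$ (Theorem 4.3).

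The closest geometric results are those of Kurdyka and Raby [7], that tangent cones of semianalytic sets are semialgebraic, and of Ferrarotti, Fortuna and Wilson [5] on algebraic sets with prescribed tangent cones. Efficiency involves a universal quantifier, which we treat by the method of Denef and van den Dries [4]. The resulting Lemma 2.3 is an analogue, for germs of real functions, of the elimination theorem of Lipshitz and Robinson [9] over Puiseux series.

Section 2 contains the definitions and four lemmas. Smooth problems are treated in Section 3 and analytic problems in Section 4.

## 2. Preliminaries

Let $C\subset\mathbb R^n$ be a closed convex pointed cone with nonempty interior. We write $y'\le_C y$ if $y-y'\in C$. Fix $e\in\operatorname{int}C$ and a linear form $\ell$ which is positive on $C\setminus\{0\}$, with $\ell(e)=1$. A point $y\in\Omega$ belongs to $\operatorname{Min}\Omega$ (resp. $\operatorname{WMin}\Omega$) if no $y'\in\Omega$ satisfies $y-y'\in C\setminus\{0\}$ (resp. $y-y'\in\operatorname{int}C$). Cones other than $C$ need not be convex.

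Given $\Gamma:\mathbb R^d\rightrightarrows\mathbb R^m$, $d\ge1$, and an $\mathbb R^n$-valued function $f$, consider
$$(P_u)\qquad \text{Minimize } f(u,x)\quad\text{subject to } x\in\Gamma(u).$$
Put
$$\Lambda(u)=f(u,\Gamma(u)),\qquad E(u)=\operatorname{Min}\Lambda(u),$$
$$S(u)=\{x\in\Gamma(u): f(u,x)\in E(u)\},\qquad \widetilde\Gamma(u,y)=\{x\in\Gamma(u):f(u,x)=y\}.$$
We assume that $0\in S(0)$ and $f(0,0)=0$. All tangent cones and derivatives are taken at the origin, and limits of sets are Painlevé–Kuratowski limits.

**Definition 2.1.** [8, 11]. The *contingent* and *adjacent* cones of $\Omega$ are the upper and lower limits of $t^{-1}\Omega$ as $t\to0^+$. If they coincide, $\Omega$ is *approximable*. For $\Omega=\operatorname{gph}F$, they are the graphs of the derivatives $DF$ and $D^bF$.

The map $F$ is *proto-differentiable* if $DF=D^bF$, and this derivative is then denoted by $F'$. It is *semi-differentiable* if $t^{-1}F(t\zeta')\to F'(\zeta)$ as $t\to0^+$ and $\zeta'\to\zeta$, for every $\zeta$.

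Finally, $\eta\in D^pF(\zeta)$ means that there are $t_k>0$ and $(\zeta_k,\eta_k)\to(\zeta,\eta)$ with $t_k\zeta_k\to0$ and $t_k\eta_k\in F(t_k\zeta_k)$.

**Definition 2.2.** The problem is *qualified* if it satisfies the hypotheses of [8, Theorems 4.1 and 4.2]:

(Q1) $\Gamma$ is semi-differentiable, and $f$ is continuously differentiable at the origin;

(Q2) $D^p\widetilde\Gamma(0,0)=\{0\}$;

(Q3) $D^pE(0)\cap(-C)=\{0\}$;

(Q4) $\Lambda(u)\subset E(u)+C$ for all $u$ near $0$.

Its *first-order data* are $K=\operatorname{gph}\Gamma'$ and $J=\nabla f(0,0)$.

**Definition 2.3.** Let $K\subset\mathbb R^d\times\mathbb R^m$ be a nonempty closed cone and $J:\mathbb R^d\times\mathbb R^m\to\mathbb R^n$ a linear map. The pair $(K,J)$ is *regular* if $K$ is the graph of a multifunction which is inner semicontinuous on $\mathbb R^d$, and
$$(0,\xi)\in K,\quad J(0,\xi)\in-C\quad\Longrightarrow\quad\xi=0.$$
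A multifunction $L:\mathbb R^d\rightrightarrows\mathbb R^n$ is *admissible* if $\operatorname{gph}L$ and the map $(u,x)\mapsto x$ form a regular pair.

Write $z=(u,x)$ and $\hat Jz=(u,Jz)$. For a regular pair, compactness of the unit sphere gives $\kappa\ge1$ such that
$$\|z\|\le\kappa\big(\|u\|+\operatorname{dist}(Jz,-C)\big)\qquad\forall z\in K.\tag{2.1}$$
In particular $\|z\|\le2\kappa\|\hat Jz\|$ on $K$, and $\hat J(K)$ is the graph of an admissible multifunction $L$. We set
$$M=\{(\zeta,\eta):\eta\in\operatorname{Min}L(\zeta)\},\qquad W=\{(\zeta,\eta):\eta\in\operatorname{WMin}L(\zeta)\}.$$
These are cones containing $0$, and $W$ is closed because $L$ is inner semicontinuous. By (2.1), the sets $L(\zeta)\cap(\eta-C)$ are compact. Minimizing $\ell$ over them gives $L(\zeta)\subset\operatorname{Min}L(\zeta)+C$.

The first lemma is essentially contained in [8]. We give a form which does not presuppose that $E'$ exists.

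**Lemma 2.1.** *A qualified problem has the following properties.*

(i) *There is $c>0$ such that, for $(u,y)$ near $0$,*
$$x\in\Gamma(u),\quad f(u,x)\le_C y\quad\Longrightarrow\quad\|x\|\le c\|(u,y)\|.\tag{2.2}$$

(ii) *Its first-order data are regular, and $\Lambda$ is semi-differentiable with $\Lambda'=L$.*

(iii) *For $\mu\in M$ and $t_k\to0^+$ there is a bounded sequence $z_k$ with $\hat Jz_k\to\mu$ and $t_kz_k\in\operatorname{gph}S$ for large $k$.*

(iv) $M\subset\operatorname{gph}D^bE\subset\operatorname{gph}DE\subset W$.

*Proof.* Conditions (Q2) and (Q3) are equivalent, respectively, to the estimates
$$\|x\|\le c\|(u,y)\|\quad\text{for } x\in\widetilde\Gamma(u,y),\ (u,y)\text{ near }0,\tag{2.3}$$
$$\|y\|\le c\big(\|u\|+\operatorname{dist}(y,-C)\big)\quad\text{for } y\in E(u),\ u\text{ near }0,\tag{2.4}$$
for some $c$. Indeed, the estimates clearly imply the conditions. If an estimate fails for every $c$, a violating sequence with $t_k=\|x_k\|$ or $t_k=\|y_k\|$ yields a unit vector contradicting the condition.

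Let $f(u,x)\le_Cy$ as in (i). By (Q4) there is $y'\in E(u)$ with $y'\le_Cf(u,x)\le_Cy$, and $y'=O(\|(u,y)\|)$ by (2.4). Since $C$ is pointed, also $f(u,x)=O(\|(u,y)\|)$. Now (2.3) gives (i).

A semi-derivative is inner semicontinuous, as one sees by letting $t\to0^+$ for fixed $\zeta'$ near $\zeta$ in its definition. Let $(0,\xi)\in K$ and $J(0,\xi)\in-C$. There are $t_k\to0^+$ and $\xi_k\to\xi$ with $t_k\xi_k\in\Gamma(0)$, and $f(0,t_k\xi_k)\le_Cy_k$ for some $y_k=o(t_k)$. Hence $\xi=0$ by (2.2). The assertion on $\Lambda$ is [8, Lemmas 2.2 and 2.3].

Let $\mu=(\zeta,\eta)\in M$. Choose $\eta_k\to\eta$ with $t_k\eta_k\in\Lambda(t_k\zeta)$. By (Q4), choose $x_k\in S(t_k\zeta)$ with $f(t_k\zeta,x_k)\le_Ct_k\eta_k$. The sequence $z_k=(\zeta,x_k/t_k)$ is bounded by (2.2). Each cluster point $z$ lies in $K$ and satisfies $Jz\le_C\eta$, so $Jz=\eta$. This proves (iii) and the first inclusion in (iv).

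Finally, let $t_k\eta_k\in E(t_k\zeta_k)$, where $t_k\to0^+$ and $(\zeta_k,\eta_k)\to(\zeta,\eta)$. Then $\eta\in L(\zeta)$. Every $\eta'\in L(\zeta)$ is a limit of points $\eta_k'\in t_k^{-1}\Lambda(t_k\zeta_k)$, and $\eta_k-\eta'_k\notin\operatorname{int}C$. Hence $\eta-\eta'\notin\operatorname{int}C$. ∎

All our constructions rest on the problem
$$\operatorname{gph}\Gamma=K_r:=\{z\in K:\|z\|\le r\},\qquad f(z)=Jz+\big(\delta(z)-\theta(\ell(Jz))\big)e.\tag{2.5}$$
The term $\theta$ makes weakly efficient points efficient, and $\delta$ removes the unwanted ones. A $C^\infty$ function is *flat* if its Taylor series at the origin is zero.

**Lemma 2.2.** *Let $(K,J)$ be regular, and let $Z\subset K$ be closed with $M\subset\hat J(Z)\subset W$. Consider (2.5) in either of the following cases:*

(I) *$r=\infty$, and $\delta,\theta$ are suitably chosen flat $C^\infty$ functions;*

(II) *$\delta:K\to[0,\infty)$ is any continuous function with zero set $Z$ which is positively homogeneous of even degree $k\ge2$, $\theta(a)=a^{k+1}$, and $r>0$ is small.*

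*Then $0\in S(0)$, $\Gamma$ is semi-differentiable with $\operatorname{gph}\Gamma'=K$, and (Q2)–(Q4) hold. Moreover, $\operatorname{gph}S$ has the same contingent and adjacent cones as $Z$, and $\operatorname{gph}E$ has the same ones as $\hat J(Z)$.*

*Proof.* The assertion on $\Gamma$ follows from regularity, and $0\in Z$ because $0\in M$. We first assume only that:

- $\delta\ge0$ is continuous with zero set $Z$;
- $\theta$ is continuous, odd and strictly increasing, and $a-\theta(a)$ is strictly increasing on $\ell(J(K_r))$;
- $\|f(z)-Jz\|\le\|z\|/(2\kappa)$ on $K_r$.

By (2.1),
$$\|z\|\le2\kappa\big(\|u\|+\operatorname{dist}(f(z),-C)\big)\qquad\forall z\in K_r.\tag{2.6}$$
This gives (2.3) and (2.4). It also shows that the sets $\Lambda(u)\cap(y-C)$ are compact, which gives (Q4).

For $z,z'\in K_r$ with the same parameter $u$, put $a=\ell(Jz)$ and $a'=\ell(Jz')$. Suppose that $z\in Z$ and $f(z')\le_Cf(z)$. Then
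$$Jz-Jz'\in C+\big(\delta(z')+\theta(a)-\theta(a')\big)e.$$
Since $\hat Jz\in W$, the coefficient of $e$ is nonpositive, so $a\le a'$. Therefore
$$\ell\big(f(z)-f(z')\big)=(a-\theta(a))-(a'-\theta(a'))-\delta(z')\le0,$$
and $f(z)=f(z')$. We have proved that
$$Z\cap K_r\subset\operatorname{gph}S.\tag{2.7}$$

Now let $z\in\operatorname{gph}S$ be small. Since $M\subset\hat J(Z)$, there is $z'\in Z$ with the same parameter and $Jz'\le_CJz$. By (2.1), $\|z'\|\le\kappa(1+\|J\|)\|z\|$. Thus $z'\in K_r$ and $|a|,|a'|\le c\|z\|$, where $c>0$ depends only on $\kappa,J,\ell$. We have
$$f(z)-f(z')\in C+\big(\delta(z)-\theta(a)+\theta(a')\big)e,$$
so the efficiency of $z$ implies
$$\delta(z)\le2\theta(c\|z\|).\tag{2.8}$$

In case (II) the three assumptions hold for small $r$. By (2.8), $\delta(z/\|z\|)\to0$ as $z\to0$ in $\operatorname{gph}S\setminus\{0\}$. Hence
$$\operatorname{dist}(z,Z)=o(\|z\|)\quad\text{as } z\to0\text{ in }\operatorname{gph}S.\tag{2.9}$$

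In case (I), fix a small $\varepsilon>0$. A sum of bump functions with small coefficients gives a flat $C^\infty$ function $\delta\ge0$ with zero set $Z$ and $\|\nabla\delta\|\le\varepsilon$. The function
$$\nu(t)=\min\Big(\{1\}\cup\{\delta(z):t\le\|z\|\le1,\ \operatorname{dist}(z,Z)\ge\|z\|^2\}\Big)$$
is positive and nondecreasing on $(0,1]$. Let $\beta_j:\mathbb R\to[0,1]$ be an even $C^\infty$ function with zero set $[-2^{-j},2^{-j}]$, and put $\theta(a)=\int_0^a\sum_j\varepsilon_j\beta_j$. If the $\varepsilon_j>0$ are sufficiently small, then $\theta$ is $C^\infty$ and flat, $\theta'\le\varepsilon$, and $2\theta(ct)<\nu(t)$ on $(0,1]$. The three assumptions hold, and (2.8) gives $\operatorname{dist}(z,Z)\le\|z\|^2$. Thus (2.9) holds again.

By (2.7) and (2.9), each of the sets $Z$ and $\operatorname{gph}S$ lies within distance $o(\|\cdot\|)$ of the other near $0$. Since $f(z)=Jz+o(\|z\|)$, estimates (2.1) and (2.6) give the same relation between $\hat J(Z)$ and $\operatorname{gph}E$. The assertions on the cones follow. ∎

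A set is *semianalytic* if, near each point of the space, it is described by a Boolean combination of finitely many sign conditions on analytic functions. It is *subanalytic* if it is locally a projection of a bounded semianalytic set [2]. We shall need a version of these notions in which every variable is bounded by a positive power of $t$.

**Definition 2.4.** Let $\mathcal O_N$ be the ring of functions $G(t^{1/q},y)$, $y\in\mathbb R^N$, where $q$ is a positive integer and $G$ is a convergent power series. We consider families $X=(X_t)$ of subsets of $\mathbb R^N$ for sufficiently small $t>0$. A family is *basic* if
$$X_t=\{y:\|y\|\le t^\gamma,\ \Phi(t,y)\},$$
where $\gamma>0$ is rational and $\Phi$ is a Boolean combination of finitely many sign conditions on elements of $\mathcal O_N$. It is *projected* if it is the image of a basic family in some $\mathbb R^N\times\mathbb R^p$ under the projection to $\mathbb R^N$.

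The bound $\|y\|^2\le t^{2\gamma}$ can be included in $\Phi$, so $\gamma$ can always be decreased. It follows that basic families are closed under finite unions, intersections and differences. Projected families are closed under finite unions, intersections and projections.

**Lemma 2.3.** *The difference of two projected families is projected.*

*Proof.* It suffices to show that $Y\setminus X$ is projected when $Y$ is basic and $X$ is the projection of a basic family $\widetilde X$ in the variables $(y,v)\in\mathbb R^N\times\mathbb R^p$. We use induction on $p$, for all $N$ at once. The case $p=0$ is clear. Let $\widetilde X$ be defined by the exponent $\gamma$ and the functions $g_1,\dots,g_k$.

*Step 1.* There is a finite set $I$ of multi-indices such that
$$g_j(t,y,v)=\sum_{\alpha\in I}c_{j\alpha}(t,y)\,v^\alpha\,U_{j\alpha}(t,y,v),\qquad U_{j\alpha}(0)=1,\tag{2.10}$$
with $c_{j\alpha}\in\mathcal O_N$ and $U_{j\alpha}\in\mathcal O_{N+p}$ (compare [4]).

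Indeed, write $g_j=\sum_\alpha c_{j\alpha}v^\alpha$ as a series in $(\tau,y,v)$, where $\tau=t^{1/q}$. In the Noetherian ring $\mathbb R\{\tau,y\}[v]$, the ideal generated by its terms is generated by those with $|\alpha|\le D$, for some $D$. Let $\mathfrak a$ be the ideal which these terms generate in $\mathbb R\{\tau,y,v\}$. Comparison of degrees in $v$ shows that every other term lies in $(v)\mathfrak a$. Ideals of a Noetherian local ring are closed in the Krull topology, so the sum of the other terms lies in $(v)\mathfrak a$ as well. This is (2.10).

*Step 2.* Put $T=k|I|^2+1$. Choose $a\in\mathbb Q^p$ with all coordinates in $(0,\gamma/T)$ such that the numbers $a\cdot\alpha$, $\alpha\in I$, are distinct. Choose a rational $\varepsilon>0$ such that they differ by at least $3\varepsilon$.

Fix $(t,y)$ with $t<1$. For two nonzero coefficients $c_{j\alpha},c_{j\beta}$ with $\alpha\ne\beta$, the number $|c_{j\beta}/c_{j\alpha}|\,t^{ia\cdot(\beta-\alpha)}$ lies in $[t^\varepsilon,t^{-\varepsilon}]$ for at most one integer $i$. Hence some $\omega\in\{a,2a,\dots,Ta\}$ has the following property. For each $j$, either all $c_{j\alpha}(t,y)$ vanish, or there is $\alpha_j\in I$ with $c_{j\alpha_j}(t,y)\neq0$ such that
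$$\rho_{j\beta}(t,y):=\frac{c_{j\beta}(t,y)\,t^{\omega\cdot\beta}}{c_{j\alpha_j}(t,y)\,t^{\omega\cdot\alpha_j}}\in[-t^\varepsilon,t^\varepsilon]\qquad\forall\beta\in I\setminus\{\alpha_j\}.$$

There are finitely many possible choices of $\omega$, of these alternatives and of the $\alpha_j$. Each choice is valid on a basic subfamily of $Y$, and these subfamilies cover $Y$. We may therefore assume that one choice is valid on all of $Y$. Functions $g_j$ of the first kind can be replaced by $0$. The graph $Y^*$ of $\rho=(\rho_{j\beta})$ over $Y$ is a basic family.

*Step 3.* Substitute $v_l=t^{\omega_l}w_l$. Since $\omega_l<\gamma$, the vector $w$ is bounded by a positive power of $t$ on $\widetilde X$. Over $Y$ we have
$$g_j=c_{j\alpha_j}t^{\omega\cdot\alpha_j}h_j,\qquad h_j=w^{\alpha_j}U_{j\alpha_j}+\sum_{\beta\ne\alpha_j}\rho_{j\beta}w^\beta U_{j\beta}.$$
Regard $\rho$ as an independent variable. Then $h_j$ is a convergent series in a root of $t$ and in $(y,\rho,w)$, and $h_j(0,0,0,w)=w^{\alpha_j}$. After a linear change of $w$, the Weierstrass preparation theorem writes every $h_j$ as a unit times a polynomial in $w_p$. The units have constant sign near the origin.

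Thus, over $Y^*$ and for small $t$, the definition of $\widetilde X$, including its norm bound, becomes a Boolean combination of sign conditions on polynomials in $w_p$. Their coefficients are convergent series in a root of $t$ and the remaining variables. The Tarski–Seidenberg theorem eliminates $w_p$.

We obtain a family $X^*$ in the variables $(y,\rho)$ which is the projection of a basic family along $p-1$ variables and satisfies, for $y\in Y_t$,
$$y\in X_t\iff(y,\rho(t,y))\in X^*_t.$$
By induction $Y^*\setminus X^*$ is projected. Its projection to $\mathbb R^N$ is $Y\setminus X$. ∎

For semianalytic $\Omega$, the next lemma is the result of [7] mentioned above.

**Lemma 2.4.** *Let $0\in\Omega\subset\mathbb R^N$. If the family $\{y\in\Omega:\|y\|\le t\}$ is projected, then $\Omega$ is approximable and its tangent cone is semialgebraic.*

*Proof.* Write the family as the projection of a basic family in $(y,v)$ with exponent $\gamma$. Put $z=(y/t,v/t^\gamma)$ and $t=\tau^q$, with $q$ sufficiently divisible. The basic family takes the form
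$$X_\tau=\{z\in\mathbb R^p:\|z\|\le2,\ \Phi(\tau,\tau z)\},\tag{2.11}$$
where $\Phi$ is a Boolean combination of sign conditions on convergent series. Projections commute with limits of uniformly bounded sets, and a cone is determined by its part in the open unit ball. It is therefore enough to prove that every family (2.11) converges to a semialgebraic set. We use induction on $p$; the case $p=0$ is clear.

Let $G\neq0$ be one of the series, of order $s$. Then
$$G(\tau,\tau z)=\tau^s\sum_{k\ge0}\tau^kP_k(z),\qquad P_0\ne0,\quad\deg P_k\le s+k.$$
For an integer $a>s$ and $b=\deg P_0$, the expression $G^*(\sigma,y)=\sum_k\sigma^{b+ak}P_k(y/\sigma)$ is a convergent power series of order $b$. The series $G^*(0,y)$ also has order $b$, and $G^*(\sigma,\sigma z)$ has the sign of $G(\sigma^a,\sigma^az)$. Take the same $a$ for all the series, replace each $G$ by $G^*$, and rotate $z$. We may then assume that each series has the same order as its restriction to the last coordinate axis.

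By Weierstrass preparation, such a series of order $b$ is a unit times $y_p^b+\sum_i a_i(\tau,y')y_p^{b-i}$, where $a_i$ has order at least $i$. Hence, for $\|z'\|\le 2$, the fiber of $X_\tau$ over $z'=(z_1,\dots,z_{p-1})$ is described by signs of monic polynomials in $z_p$, one of which is $\|z\|^2-4$. Their coefficients have the form $\tau^{-i}a_i(\tau,\tau z')$. The vector $A(\tau,z')$ of all these coefficients converges uniformly to a polynomial map $A(0,z')$.

Let $r_1(A)\le r_2(A)\le\cdots$ be the real parts of all complex roots of these polynomials. They are continuous semialgebraic functions of $A$. The fiber is a union of some of the points $r_i$ and some of the nonempty intervals $(r_i,r_{i+1})$. The condition that a given point or nonempty interval occurs is semialgebraic in $A$. After multiplication by powers of $\tau$, it defines a family of the form (2.11) in $z'$, which converges to a semialgebraic set $Y$ by induction.

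The corresponding part of $X_\tau$ converges to the graph of $r_i(A(0,\cdot))$ over $Y$, or to
$$\{z:z'\in Y,\ r_i(A(0,z'))\le z_p\le r_{i+1}(A(0,z'))\}.$$
The finite union of these sets is the limit of $X_\tau$. ∎

## 3. Derivatives of the Efficient Frontier Map and Efficient Solution Map of Smooth Problems

In this section we fix a regular pair $(K,J)$ and describe all the derivatives compatible with it. We use the annuli $R_k=\{r_k/k<\|\cdot\|<kr_k\}$, $k\ge2$, where $r_k>0$ decreases so fast that the inner radius of $R_k$ exceeds $2\kappa\|\hat J\|$ times the outer radius of $R_{k+1}$.

**Theorem 3.1.** *Let $(K,J)$ be regular and let $A,B\subset\mathbb R^d\times\mathbb R^n$. The following statements are equivalent:*

(i) *some qualified problem with first-order data $(K,J)$ satisfies $\operatorname{gph}D^bE=A$ and $\operatorname{gph}DE=B$;*

(ii) *$A$ and $B$ are closed cones with $M\subset A\subset B\subset W$;*

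(iii) *there is a problem as in* (i) *with $\operatorname{gph}\Gamma=K$ and $f=J+\psi e$, where $\psi$ is a flat $C^\infty$ function.*

*Proof.* Clearly (iii) implies (i), and (i) implies (ii) by Lemma 2.1. Assume (ii), and consider the closed set
$$Z_0=A\cup\Big(B\setminus\bigcup_kR_k\Big).$$
It is contained in $B$ and contains all points of $B$ of norm $kr_k$, so its contingent cone is $B$. It contains $A$, and $r_k^{-1}Z_0$ coincides with $A$ on $\{1/k<\|\cdot\|<k\}$, so its adjacent cone is $A$. The set $Z=K\cap\hat J^{-1}(Z_0)$ is closed and $\hat J(Z)=Z_0$. Lemma 2.2(I) gives (iii). ∎

Applying the theorem with $A=\operatorname{cl}M$ and $B=W$, we obtain the exact first-order criterion for proto-differentiability.

**Corollary 3.1.** *Let $(K,J)$ be regular. The map $E$ is proto-differentiable for every qualified problem with first-order data $(K,J)$ if and only if $M$ is dense in $W$. In that case $\operatorname{gph}E'=W$.*

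For instance, the criterion fails for $C=\mathbb R^2_+$, $K=\mathbb R^d\times\mathbb R^2_+$ and $J(u,x)=x$. These data also satisfy the strict monotonicity assumption of [8, Theorem 3.1].

When $\hat J$ is not injective, the answer for $S$ is different, because a minimal direction may be attained by different decisions at different scales. For $B\subset K$ with $M\subset\hat J(B)$, let $B^\circ$ be the set of $z\in B$ such that every neighborhood of $z$ contains a whole fiber $B\cap\hat J^{-1}(\mu)$ with $\mu\in M$.

**Theorem 3.2.** *Let $(K,J)$ be regular and let $A\subset B\subset K$ be closed cones. Some qualified problem with first-order data $(K,J)$ satisfies $\operatorname{gph}D^bS=A$ and $\operatorname{gph}DS=B$ if and only if*
$$M\subset\hat J(B)\subset W\quad\text{and}\quad B^\circ\subset A.\tag{3.1}$$
*One can then take $\operatorname{gph}\Gamma=K$ and $f=J+\psi e$ with a flat $C^\infty$ function $\psi$.*

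*Proof.* Suppose that such a problem exists. Then $\hat J(B)\subset\operatorname{gph}DE\subset W$. The cluster points of the sequence in Lemma 2.1(iii) lie in $B\cap\hat J^{-1}(\mu)$, so $M\subset\hat J(B)$. If this fiber lies within distance $\varepsilon$ of $z$, the same lemma gives
$$\limsup_{t\to0^+}\operatorname{dist}(z,t^{-1}\operatorname{gph}S)\le\varepsilon.$$
Hence $B^\circ\subset A$.

Conversely, assume (3.1) and let $z\in B\setminus A$. Then $z\neq0$, since $0\in B^\circ$. We claim that a sufficiently narrow open cone $V$ around $z$, with $0\notin V$, contains no fiber over $M$. Otherwise there are fibers over points $\mu_j\in M$ whose directions tend uniformly to that of $z$. After rescaling so that $\|\mu_j\|=\|\hat Jz\|$, these fibers shrink to $z$. This gives $z\in B^\circ$, a contradiction. We may also require $V\cap A=\emptyset$.

If $A=B$, put $Z=B$. Otherwise cover $B\setminus A$ by countably many such cones, list them in a sequence $V_k$ in which each occurs infinitely often, and put
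$$Z=B\setminus\bigcup_k(V_k\cap R_k).$$
This set is closed. As before, its contingent cone is $B$. Its adjacent cone contains $A$ and misses every $V_k$, so it equals $A$.

By (2.1) and the choice of $r_k$, each fiber over $M$ meets at most one annulus $R_k$. Since it is not contained in $V_k$, it meets $Z$. Thus $M\subset\hat J(Z)\subset W$, and Lemma 2.2(I) applies. ∎

## 4. The Proto-derivative of the Efficient Frontier Map of Analytic Problems

We call a problem *analytic* if $\operatorname{gph}\Gamma$ is closed and semianalytic and $f$ is real-analytic on a neighborhood of it. We call it *polynomial* if $\operatorname{gph}\Gamma$ is closed and semialgebraic and $f$ is polynomial.

**Theorem 4.1.** *Let $C$ be semialgebraic. Suppose that an analytic problem has the following properties:*

(i) *the set $X_0=\{x\in\Gamma(0):f(0,x)=0\}$ is finite;*

(ii) *the sets $\{x\in\Gamma(u):f(u,x)\le_Cy\}$ are uniformly bounded for $(u,y)$ near $0$.*

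*Then $\Lambda$, $E$ and $S$ are proto-differentiable, and their proto-derivatives have semialgebraic graphs. In particular, this holds for every qualified analytic problem.*

*Proof.* For a qualified problem, (i) and (ii) follow from (2.2). Assume now (i) and (ii). For small $\varepsilon>0$, the set
$$Y=\{(u,y,x):\|(u,y)\|\le\varepsilon,\ x\in\Gamma(u),\ f(u,x)\le_Cy\}$$
is compact and semianalytic. Since $0\in E(0)$, its points with $(u,y)=0$ satisfy $x\in X_0$.

The Łojasiewicz inequality [2] says that if $g,h$ are continuous subanalytic functions on a compact subanalytic set and $g^{-1}(0)\subset h^{-1}(0)$, then $|h|$ is bounded by a constant times a positive power of $|g|$. Hence there are $c>0$ and a rational $\gamma\in(0,1)$ with
$$\operatorname{dist}(x,X_0)\le c\|(u,y)\|^{2\gamma}\qquad\text{on }Y.\tag{4.1}$$

Let $P_t$ be the set of $(u,y)$ with $\|(u,y)\|\le t$ for which there are $x_0\in X_0$ and $v$ such that
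$$\|v\|\le t^\gamma,\qquad x_0+v\in\Gamma(u),\qquad y-f(u,x_0+v)=0.$$
Define $D_t$ in the same way, with the last condition replaced by $y-f(u,x_0+v)\in C\setminus\{0\}$. Both families are projected, since $X_0$ is finite and $C$ is semialgebraic. By (4.1), for small $t$ the parts of $\operatorname{gph}\Lambda$ and $\operatorname{gph}E$ in the ball of radius $t$ are $P_t$ and $P_t\setminus D_t$. Lemmas 2.3 and 2.4 prove the assertion for $\Lambda$ and $E$.

If $\|(u,x)\|\le t$, then $f(u,x)=O(t)$. So the part of $\operatorname{gph}S$ in this ball is obtained from that of $\operatorname{gph}\Gamma$ by removing the projected family defined like $D_t$, with $f(u,x)$ in place of $y$. The same lemmas apply. ∎

**Example 4.1.** The frontier of a qualified analytic problem need not be semianalytic, so [7] cannot be applied to it directly. Let $C=\mathbb R^4_+$, $\Gamma(u)=\{x:0\le x_2\le x_1\le1\}$, and
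$$(f_1,f_2,f_3)=(x_1,\ x_1x_2,\ x_1x_2\exp x_2),\qquad f_4=-f_1-f_2-f_3.$$
Then $E=\Lambda$, and (2.3) and (2.4) hold. By Osgood's classical example (see [2]), no nonzero convergent series in three variables vanishes on the germ of the image of $(f_1,f_2,f_3)$. This two-dimensional set is therefore not semianalytic at $0$, and neither is $E(0)$.

The next theorem shows that there are no further restrictions. The number of decision variables is not prescribed in it.

**Theorem 4.2.** *Let $C$ be semialgebraic, $L:\mathbb R^d\rightrightarrows\mathbb R^n$, and $B\subset\mathbb R^d\times\mathbb R^n$. The following statements are equivalent:*

(i) *some qualified analytic problem satisfies $\Lambda'=L$ and $\operatorname{gph}E'=B$;*

(ii) *$L$ is admissible with semialgebraic graph, and $B$ is a closed semialgebraic cone with $M\subset B\subset W$;*

(iii) *some qualified polynomial problem satisfies $\Lambda'=L$ and $\operatorname{gph}E'=B$.*

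*Proof.* By Lemma 2.1 and Theorem 4.1, it remains to show that (ii) implies (iii). Write $z=(u,x)\in\mathbb R^d\times\mathbb R^n$, and let $\Sigma$ be the set of unit vectors in $B$. By the finiteness theorem [3, Theorem 2.7.2], the closed semialgebraic set $\Sigma$ can be written as
$$\Sigma=\bigcup_i\bigcap_j\{p_{ij}\ge0\}$$
with finitely many polynomials. Scale them so that $p_{ij}\le1$ on the unit sphere, and put
$$F(z,w)=\prod_i\sum_j\big(p_{ij}(z)-w_{ij}\big)^2.$$
A unit vector $z$ lies in $\Sigma$ if and only if $F(z,w)=0$ for some $w$ with all $w_{ij}\in[0,1]$.

Take $(x,s,w)$ as the decision variable and define
$$K=\{(z,s,w):z\in\operatorname{gph}L,\ s=\|z\|,\ 0\le w_{ij}\le s\},\qquad J(z,s,w)=x.$$
This pair is regular, $K$ is semialgebraic, and $\hat J(K)=\operatorname{gph}L$. For an even integer $k\ge\max(2,\deg F)$, the function $\delta=s^kF(z/s,w/s)$ is a homogeneous polynomial of degree $k$. It is nonnegative on $K$, and its zero set $Z$ in $K$ satisfies $\hat J(Z)=B$. Lemma 2.2(II) gives the required polynomial problem. ∎

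In contrast with Theorem 3.1, one cannot in general keep a given conic feasible set and change only the objective.

**Example 4.2.** Let $d=2$, $C=\mathbb R^2_+$, $K=\mathbb R^2\times\mathbb R_+$, $J(u,x)=(x,0)$, and $B=M\cup\hat J(\mathbb R^3_+)$. Here $M=\mathbb R^2\times\{0\}$ and $W=\hat J(K)$. Suppose that a qualified analytic problem has $\operatorname{gph}\Gamma=K$ near $0$, $\nabla f(0,0)=J$ and $\operatorname{gph}E'=B$.

Near $0$, the function $f_1$ is strictly increasing in $x$. By (2.2), a small $(u,x)\in K$ is therefore efficient if and only if $f_2(u,x)<f_2(u,x')$ for all $x'\in[0,x)$. Since $B\ne M$, the series $f_2(u,x)-f_2(u,0)$ is nonzero. Write its lowest homogeneous part as
$$Q=x^j\big(q(u)+xR(u,x)\big),\qquad j\ge1,\quad q\neq0.$$
We have $Q\le0$ on $\operatorname{gph}S'\supset\mathbb R^3_+$, so $q\le0$ on $\mathbb R^2_+$.

If $q(\zeta)<0$, then $Q(\zeta,\cdot)$ is strictly decreasing on some interval $[0,\xi]$ with $\xi>0$. The least minimizer of $f_2(t\zeta,\cdot)$ on $[0,t\xi]$ is efficient and equals $t\xi+o(t)$. Hence $\zeta\in\mathbb R^2_+$. Thus $q\ge0$ outside $\mathbb R^2_+$.

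The multiplicity of the factor $u_2$ in $q$ must now be odd because of the positive $u_1$-axis, and even because of the negative one. So no such problem exists.

We finally determine what happens when (Q2) is omitted.

**Theorem 4.3.** *Let $C$ be semialgebraic, let $L$ be admissible with semialgebraic graph, and let $B$ be a closed cone with $M\subset B\subset W$. The following statements are equivalent:*

(i) *some analytic problem with compact $\operatorname{gph}\Gamma$ satisfies (Q1), (Q3), (Q4), $\Lambda'=L$ and $\operatorname{gph}E'=B$;*

(ii) *$B$ is subanalytic.*

*Proof.* Under (i), $\operatorname{gph}E$ is a difference of subanalytic sets, hence subanalytic by Gabrielov's complement theorem [2]. Tangent cones of subanalytic sets are subanalytic [7], so (ii) follows.

Assume (ii). The set $\Sigma$ of unit vectors in $B$ is nonempty, compact and subanalytic. By the uniformization theorem [2, Theorem 0.1], it is the image of a compact analytic manifold under an analytic map. Taking the graphs of this map over finitely many closed coordinate balls, we get a compact semianalytic set $H$ and an affine map $\pi$ with $\pi(H)=\Sigma$. We may assume that $0\in H$.

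With $z=(u,x)$ and a small $r>0$, consider the analytic problem
$$\Gamma(u)=\{(x,s,w):x\in L(u),\ s=\|z\|\le r,\ w\in H\},$$
$$f(z,s,w)=x+\big(s^2\|z-s\pi(w)\|^2-\ell(x)^5\big)e.$$
Condition (Q1) holds because $L$ is admissible and $H$ is approximable by Lemma 2.4. Since $f=x+O(\|z\|^4)$ uniformly and $r$ is small, $\Lambda'=L$.

Minimizing the coefficient of $e$ over $w$ gives problem (2.5), with $K=\operatorname{gph}L$, $Jz=x$, $\theta(a)=a^5$, and
$$\delta(z)=\|z\|^4\operatorname{dist}(z/\|z\|,\Sigma)^2,\qquad\delta(0)=0.$$
The two problems have the same sets $\Lambda(u)+C$, and hence the same frontier map. The zero set of $\delta$ is $B$. Lemma 2.2(II) gives $0\in E(0)$, (Q3), (Q4) and $\operatorname{gph}E'=B$. ∎

**Example 4.3.** Theorem 4.1 fails already when $X_0$ is a segment. Let $d=n=2$, $C=\mathbb R^2_+$, $e=(1,1)$ and $\ell(x)=(x_1+x_2)/2$. For small $r$, minimize
$$x+\Big(\|x\|^2\big[(u_2-wu_1)^2+(x_1-u_1\exp w)^2+x_2^2\big]-\ell(x)^5\Big)e$$
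subject to $x\in\mathbb R^2_+$, $\|(u,x)\|\le r$ and $0\le w\le1$. Here $X_0=\{0\}\times[0,1]$. Eliminating $w$ as in the last proof and applying Lemma 2.2(II), we obtain
$$E'(1,a)=\{(0,0),\ (\exp a,0)\}\qquad\forall a\in[0,1].$$
Thus $\operatorname{gph}E'$ is not semialgebraic.
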